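# Mixed Vote Timing in Online Elections With Many Voters and Many Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaish, Abramova and Böhme introduced a game in which informed voters choose when to cast a costly vote, while uninformed voters follow the public tally. For three voters and two turns, they showed that some parameter values admit an equilibrium that mixes early and late voting. We study the game with $n$ informed voters per side, $m$ uninformed voters and $T$ turns, where voters remember past tallies. For every $n,m,T$ and every cost $c\in(0,1)$, some distribution of uninformed arrivals admits an equilibrium that uses all turns.

Our main result fixes $m$, $T$ and any arrival distribution that gives positive probability to each turn and to abstention. If $c$ is small and $n$ is large compared with $1/c^2$, then *every* distribution of voting times is approximated by an equilibrium.

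For fixed $T$ and such arrivals, as $m\to\infty$ with $n=\Omega(m)$, the highest cost that allows mixed timing is $\Theta(m^{-1/2})$. With two turns it is asymptotic to $\sqrt{2/(\pi mq_1)}$, where $q_1$ is the probability of an early arrival. Finally, we determine all symmetric mixed timing equilibria of the original game for positive $c$ and $q_1$.

## 1 Introduction

In scheduling polls and blockchain governance, the count is visible while the ballot is open. A vote cast now may attract undecided participants, whereas a vote held back may turn out to be unnecessary. Yaish, Abramova and Böhme [YAB24] model this trade-off with *informed* voters, who pay to vote for a fixed preference, and *uninformed* voters, who join the current leader. Their central existence theorem [YAB24, Theorem 4.10] says that, for some parameter values, informed voters randomize between voting early and late in equilibrium.

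That theorem concerns two turns and three voters. In so small a game, one vote often decides who leads. In a large electorate it rarely does, so the reason to vote early might disappear. A longer voting window also lets voters react to one another, and allows many more timing patterns. We therefore ask:

> *Does mixed timing survive with many voters and many turns, and if so, which timing patterns and which costs are compatible with equilibrium?*

### 1.1 Our Contributions

**Our model.** We use the rules of [YAB24], with $n$ informed voters on each side, $m$ independent uninformed voters, $T$ turns and a cost $c\in(0,1)$. An arrival distribution $q$ is *positive* if each turn, and abstention, has positive probability. Voters may condition on all tallies seen so far. We construct symmetric sequential equilibria, which are in particular weak perfect Bayesian equilibria, the concept used in [YAB24].

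**Information set analysis.** Beyond three voters, solving each information set explicitly is impractical. We instead fix behavior at some sets, confine it to intervals at others, and complete the profile by a fixed-point argument (Proposition 3.1).

**Timing game analysis.** We strengthen the existence theorem of [YAB24] in four ways.

1. *An exact criterion* (Theorem 4.2). For the original game with $q_1>0$, we give a closed-form necessary and sufficient condition for mixing. For every cost, there is an open set of arrival distributions on which the only symmetric equilibrium is mixed.
2. *Every size, horizon and cost* (Theorem 4.4). For all $n,m,T,c$, some positive $q$ admits an equilibrium in which informed voters use every turn.
3. *Every timing pattern* (Theorem 4.5, our main result). Fix $m$, $T$, any positive $q$ and an accuracy $\delta$. There is a constant $C$ such that, whenever $C/\sqrt n\le c\le1/C$, every distribution over the turns is within $\delta$ of an equilibrium distribution of voting times.
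4. *The cost threshold* (Theorem 4.6 and Corollary 4.7). Fix $T$ and a positive $q$, and let $m\to\infty$ with $n=\Omega(m)$. The highest cost that allows mixed timing is $\Theta(m^{-1/2})$. For $T=2$ we find its exact leading constant.

### 1.2 Related Work

Table 1 compares our results with earlier work on private-value elections in which voters choose when to vote. We know of no earlier extension of the existence theorem of [YAB24].

| Publication | Cost | Turns | Voters | Result on mixed timing |
|---|---|---|---|---|
| **This work** | yes | any $T$ | $2n+m$ | existence at all sizes; all patterns for large $n$ and small $c$ |
| [YAB24] | yes | 2 | 3 | existence for some parameters |
| [TL17] | no | 2 | 3 | existence with three candidates |
| [DP14] | no | 2 | $N$ | existence with three candidates and commitment to a turn |

*Table 1: Endogenous vote timing with private values.*

**Exogenous timing.** Palfrey and Rosenthal [PR83] introduced the simultaneous costly voting game between two teams. Nöldeke and Peña [NP16] characterized its symmetric equilibria for equal teams. We use a basic feature of that game: if equal teams turn out in full, every voter is pivotal. Gersbach, Mamageishvili and Tejada [GMT17] study two rounds with assigned voters, and observe that a lead of two supports a "no-show" equilibrium in the second round. Proposition 3.2 is a multi-turn form of their observation. Mamageishvili and Tejada [MT23] study the release of interim turnout when the voting order is fixed.

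**Endogenous timing.** The closest work is [YAB24], to which the model is due. The last-turn conditions in our proof of Theorem 4.2 are theirs, and we rederive them for completeness. Dekel and Piccione [DP14] and Tsang and Larson [TL17] consider costless voting among three candidates. Battaglini and Palfrey [BP24] study the timing of costly participation within one large group that has a common goal.

**Influence in large groups.** Proposition 4.1 is a form of the Margulis–Russo formula. Square-root bounds on individual influence appear in [FLP98, AS00], and Sugaya and Wolitzky [SW26] study the limits of collective incentives in repeated games. Providing incentives through rare tail events goes back to Mirrlees [Mir99]. We use that idea without transfers: a tail event causes the remaining informed voters to stay home.

## 2 Preliminaries

**Voting mechanism.** The alternatives are $\mathtt F$ and $\mathtt A$. There are $T\ge2$ turns, and votes are irrevocable and simultaneous within a turn. After each turn, the anonymous tally $\langle f,a\rangle$ of all votes so far is published. The majority wins, and a fair coin breaks ties. We write $O\in\{-1,0,1\}$ for the sign of the final margin of $\mathtt F$.

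**Uninformed voters.** Each of $m\ge1$ uninformed voters independently arrives in turn $t$ with probability $q_t$, and abstains with probability $r=1-\sum_tq_t$. On arrival, such a voter supports the leader of the published tally, or tosses a fair coin if it is tied. We call $q$ *positive* if $q_1,\dots,q_T,r>0$. A *scenario* lists the arrival turns and coins of all uninformed voters.

**Informed voters.** There are $n\ge1$ informed voters of each type. An informed voter is *active* until she votes, and can vote only for her own type. She receives $1$ if her type wins and $-1$ otherwise, and pays $c\in(0,1)$ if she votes. Thus an $\mathtt F$ voter's expected utility is $\mathbb E[O]$ minus her expected cost.

### 2.1 Solution Concept

An active voter's information set is determined by the history of tallies. A profile is *symmetric* if voters of the same type use the same strategy, and the two types use mirror-image strategies. We identify information sets that correspond under these symmetries, and write $\sigma_I$ for the probability of voting at $I$.

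In [YAB24], strategies are functions of the turn and the current tally. For $T=2$, the case analyzed there, this agrees with our definition. For $T>2$, we also allow dependence on earlier tallies.

An *equilibrium* is a symmetric sequential equilibrium [KW82]. Its beliefs are *consistent*, meaning that they are limits of Bayesian beliefs under fully mixed profiles converging to $\sigma$. Its strategies are optimal at every information set.

Let $D_I$ be the utility of voting at $I$, minus the utility of not voting at $I$ and following $\sigma$ afterwards. In a finite game with perfect recall and consistent beliefs, a strategy is sequentially rational if and only if no deviation at a single information set is profitable [HJS96]. The equilibrium condition is therefore

$$D_I>0\ \Rightarrow\ \sigma_I=1,\qquad D_I<0\ \Rightarrow\ \sigma_I=0.\tag{1}$$

### 2.2 Timing Game

Let $p_t$ be the probability of voting in turn $t$ when the tally is still empty. A *mixed timing equilibrium* has $0<p_1<1$, and each informed voter votes in turn $T$ with positive probability. The *timing distribution* of a profile is the law of the turn in which a given informed voter votes, on $\{1,\dots,T,\text{never}\}$.

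## 3 Information Set Analysis

The first proposition reduces the construction of an equilibrium to sign checks. All proofs are in Appendix A.

**Proposition 3.1.** *Let $z$ range over a finite product of compact intervals, and let it determine continuously a symmetric profile $\sigma(z)$ and a positive arrival distribution $q(z)$. Suppose that each information set $I$ is of one of the following kinds, and that each coordinate of $z$ belongs to exactly one free or balanced set.*

- ***Free:*** *$\sigma_I$ is a coordinate of $z$, with range $[0,1]$.*
- ***Prescribed:*** *condition (1) holds at $I$.*
- ***Balanced:*** *$I$ has a coordinate such that $D_I>0$ at one designated end of its range, and $D_I<0$ at the other.*

*The last two requirements must hold for all values of the remaining coordinates and all consistent beliefs under which (1) holds in every later turn. Then, for some $z$, the profile $\sigma(z)$ is an equilibrium under $q(z)$, with $D_I=0$ at every balanced set.*

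Call the tally before turn $t$ *settled* if one side leads by at least $T-t+2$. At such tallies we may prescribe that informed voters do not vote.

**Proposition 3.2.** *Suppose that a history ends in a settled tally, and that $\sigma$ prescribes not voting there and at all settled continuations. Then the leader wins whatever any single informed voter does. In particular, $D_I=-c$ at that history, for all beliefs.*

## 4 Timing Game Analysis

### 4.1 Utility of Voting Early and Waiting

Consider a symmetric profile with $p_1=p\in(0,1)$. Let $W$ be the margin of $\mathtt F$ among the informed votes of turn 1. It has mean zero and variance $v=2np(1-p)$. Let $\nu$ be the probability that a voter never votes, given that she waits in turn 1.

**Proposition 4.1.** *The advantage of voting in turn 1 over waiting is*

$$D=\frac{\mathbb E[OW]}{v}-c\nu\ \le\ \frac1{\sqrt v}-c\nu .$$

### 4.2 Equilibria Analysis

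We start with the game of [YAB24], where $n=m=1$ and $T=2$. Put

$$s=1-q_1,\qquad h=r-cs,\qquad K=s-c+cq_1/2 .$$

Let $x\in[0,1]$ be the probability of voting late at $\langle0,0\rangle$. Call it *admissible* if $x=1$ when $h+q_2/2>0$, and $x=0$ when $h+q_2/2<0$. Define $\varphi_-(p)=K+c(1-p)(sx-r)$, and

$$
p^*=\begin{cases}\dfrac{cq_1}{cq_1+2h},&h\ge0,\\[2ex]\dfrac{(1-c)q_1}{(1-c)q_1-2h},&h<0,\end{cases}
\qquad
\varphi_+(p)=\begin{cases}q_2-cq_1p/2,&h\ge0,\\[1ex]K+c(1-p)(sx-q_1/2),&h<0.\end{cases}
$$

**Theorem 4.2.** *Let $n=m=1$, $T=2$, $q_1>0$ and $p\in(0,1)$. A mixed timing equilibrium with $p_1=p$ exists if and only if, for some admissible $x$, one of the following holds:*

1. *$p<p^*$ and $\varphi_-(p)=0$;*
2. *$p>p^*$ and $\varphi_+(p)=0$;*
3. *$p=p^*$ and $\varphi_-(p)\varphi_+(p)\le0$.*

*In particular, if $h>0$ and $q_2>0$, a mixed timing equilibrium exists if and only if $q_2<cq_1/2<s-cr$. It is then the only equilibrium profile.*

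For every $c$, the last conditions hold whenever $q_1$ is small and $0<q_2<cq_1/2$.

**Remark 4.3.** The proof of [YAB24, Theorem 4.10] exhibits $c=1/2$, $q_1=43/64$, $q_2=169/768$ and $p_1=3/4$, with $x=107/252$. These parameters force $x=1$, so the printed profile needs a correction. The conclusion of that theorem stands, because case 3 applies. One obtains an equilibrium with $p_1=3/4$ by voting late with probabilities $1$, $3/35$ and $0$ at $\langle0,0\rangle$, $\langle0,1\rangle$ and $\langle1,0\rangle$, respectively.

Next, we remove the restrictions on the number of voters and turns.

**Theorem 4.4.** *For all $n,m\ge1$, $T\ge2$ and $c\in(0,1)$, there is $\bar p<1$ with the following property. For any $p_1,\dots,p_{T-1}\in(\bar p,1)$, some positive $q$ admits an equilibrium with these probabilities and with $p_T=1$. In it, each informed voter votes in each turn with positive probability.*

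That construction chooses $q$, makes uninformed arrivals rare, and places most votes in the first turn. For large $n$ and small $c$, our main result needs none of these features.

**Theorem 4.5.** *Fix $m\ge1$, $T\ge2$, a positive $q$ and $\delta>0$. There is a constant $C$ such that, if*

$$C/\sqrt n\le c\le 1/C,$$

*then for every probability distribution $\lambda$ on $\{1,\dots,T\}$ there is a mixed timing equilibrium whose timing distribution is within total variation distance $\delta$ of $\lambda$.*

In these equilibria, both counts are expected to pass through a sequence of windows. While they do, all remaining informed voters intend to vote by the deadline, and each has a substantial chance of being pivotal. If a count misses its window and the lead is large, informed voting stops. A single vote matters at the edge of a window, with opposite effects at the two edges. Hence some intermediate voting probability makes the voter indifferent.

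Finally, we let the uninformed bloc grow too.

**Theorem 4.6.** *Let $q$ be positive.*

*(a) For every $\delta\in(0,1)$ there is $\gamma>0$, depending only on $\delta$, such that a mixed timing equilibrium exists whenever $cT\le\gamma$ and*

$$(1+\delta)\,mq_1\ \le\ \frac{2}{\pi c^2}\ \le\ (1-\delta)\Big(mq_1+\frac n2\Big).$$

*(b) If an equilibrium has $p_1>0$, then $c^2\le(2/q_1+1/r)/m$.*

*(c) Fix $T=2$ and $q$, and let $m\to\infty$. If an equilibrium has $p_1>0$, then $c\le(1+o(1))\sqrt{2/(\pi mq_1)}$, uniformly in $n$.*

**Corollary 4.7.** *Fix $T$ and a positive $q$, and let $m\to\infty$ with $n/m$ bounded away from zero. The supremum $c^*$ of costs that admit a mixed timing equilibrium is $\Theta(m^{-1/2})$. If $T=2$, then $c^*\sim\sqrt{2/(\pi mq_1)}$.*

This includes three equally sized blocs whose members act individually.

## 5 Conclusion

Mixed timing can occur for every size of the two equal informed blocs, every horizon and every cost in $(0,1)$. When the informed blocs are large, the uninformed bloc is fixed, arrivals are positive and the cost is in the range of Theorem 4.5, equilibrium places essentially no restriction on the distribution of voting times. Predicting early or last-minute voting there requires a further selection criterion.

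We leave open the leading constant of $c^*$ for $T>2$. We also do not know whether Theorem 4.5 extends to unequal informed blocs or, for $T>2$, to strategies that ignore past tallies.

## Appendix A. Proofs

### Proof of Proposition 3.1

Let $z_I$ be the coordinate of a free or balanced set $I$. Put $e_I=1$ if $I$ is free. If $I$ is balanced, choose $e_I\in\{\pm1\}$ so that $e_ID_I$ is positive at the lower end of the range and negative at the upper end.

For $\eta\in(0,1/2)$, compute $D_I^\eta(z)$ from the fully mixed profile $\eta+(1-2\eta)\sigma(z)$ and its Bayesian beliefs. Map each $z_I$ to the point of its range nearest to $z_I+e_ID_I^\eta(z)$. This map is continuous, so Brouwer's theorem gives a fixed point $z^\eta$.

Let $\eta\to0$ along a sequence on which $z^\eta$ and the beliefs converge, with $z^\eta\to z$. Replacing $q(z^\eta)$ by $q(z)$ multiplies the probability of each node by a factor tending to one. The limit beliefs are therefore consistent with $\sigma(z)$ under $q(z)$. By continuity, $e_ID_I>0$ implies that $z_I$ is at its upper end, and $e_ID_I<0$ implies that it is at its lower end.

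This is (1) at every free set. Now argue backwards over the turns, assuming (1) in all later turns. A prescribed set satisfies (1) by hypothesis. At a balanced set, either strict sign would contradict the sign at the corresponding endpoint. So $D_I=0$, and (1) holds there too. ∎

### Proof of Proposition 3.2

Uninformed votes only widen the lead. A deviating voter reduces it by at most one, and the threshold for being settled falls by one in each turn. The tally therefore stays settled, and the final lead is at least one. ∎

### Proof of Proposition 4.1

Let $B$ be the change in $\mathbb E[O]$ when a given $\mathtt F$ voter votes in turn 1 instead of waiting. Her expected costs under these actions are $c$ and $c(1-\nu)$, so $D=B-c\nu$.

The covariance of $O$ with the indicator of her early vote is $p(1-p)B$. By symmetry, it is $-p(1-p)B$ for an $\mathtt A$ voter. Summing with signs gives $\mathbb E[OW]=vB$. Finally, $\mathbb E[OW]\le\mathbb E|W|\le\sqrt v$. ∎

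### Proof of Theorem 4.2

For $p\in(0,1)$, all beliefs follow from Bayes' rule. We take the view of the $\mathtt F$ voter.

**Last turn.** She abstains at $\langle0,2\rangle$ and votes at $\langle1,1\rangle$. She is active at the latter tally with positive probability, so late voting occurs. Let $y$ and $z$ be her voting probabilities at $\langle0,1\rangle$ and $\langle1,0\rangle$. Up to positive factors, her gains from voting are

$$\langle0,0\rangle:\ h+\frac{q_2}2,\qquad \langle1,0\rangle:\ y-c,\qquad \langle0,1\rangle:\ ph+(1-p)\frac{q_1}2(1-c-z).$$

At $\langle0,0\rangle$, her vote raises $\mathbb E[O]$ by $1$ if the uninformed voter abstains, and by $1/2$ otherwise. At $\langle1,0\rangle$, it matters exactly when her opponent votes. At $\langle0,1\rangle$, the two terms correspond to an informed and an uninformed early vote.

Thus $x$ must be admissible. The third gain has the sign of $z_0-z$, where

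$$z_0=1-c+\frac{2ph}{(1-p)q_1}.$$

The solutions of (1) for $(y,z)$ are as follows.

- If $p<p^*$, then $0<z_0<1$ and $(y,z)=(c,z_0)$.
- If $p>p^*$ and $h>0$, then $z_0>1$ and $(y,z)=(1,1)$.
- If $p>p^*$ and $h<0$, then $z_0<0$ and $(y,z)=(0,0)$.
- If $p=p^*$, then $z=z_0\in\{0,1\}$, and $y$ is any number between $c$ and $z_0$.

**First turn.** Her utilities are:

| | opponent votes early | opponent waits |
|---|---|---|
| vote early | $-c$ | $s-ry-c$ |
| wait | $-(s-ry)-c(q_1/2+sy)$ | $-c\,(q_1(y+z)/2+sx)$ |

Hence

$$D=s-ry-c+c\Big[p\Big(\frac{q_1}2+sy\Big)+(1-p)\Big(\frac{q_1(y+z)}2+sx\Big)\Big].$$

Substituting $(y,z)=(c,z_0)$ gives $\varphi_-(p)$. Substituting $(1,1)$ when $h>0$, where $x=1$, or $(0,0)$ when $h<0$, gives $\varphi_+(p)$. At $p=p^*$, the expression is affine in $y$, so it takes exactly the values between $\varphi_-(p)$ and $\varphi_+(p)$. The condition $D=0$ is now the stated criterion.

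**The case $h>0$, $q_2>0$.** Here $x=1$, both functions are strictly decreasing, and

$$\varphi_-(p^*)-\varphi_+(p^*)=(1-c)(1-p^*)r>0 .$$

So there is at most one solution $(p,y,z)$ with $0<p<1$. It exists exactly when

$$\varphi_-(0)=s-cr-cq_1/2>0\quad\text{and}\quad\varphi_+(1)=q_2-cq_1/2<0 .$$

Assume these inequalities. At $p=0$, the three tallies above are still reached, and $D=\varphi_-(0)>0$. At $p=1$, waiting and then voting except at $\langle0,2\rangle$ gains $-\varphi_+(1)>0$. Neither endpoint is an equilibrium. ∎

### Proof of Theorem 4.4

For small $\varepsilon>0$, set

$$q_T=\varepsilon,\qquad q_t=\rho_tq_{t+1},\qquad \rho_t\in\Big[\frac{1-c}c,\frac3c\Big]\quad(t<T).$$

All $q_t$ are $\Theta(\varepsilon)$, uniformly over this box, so $q$ is positive. We apply Proposition 3.1. Sets with a nonempty tally are free. At the empty tally we fix the given $p_1,\dots,p_{T-1}$ and $p_T=1$.

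The choice $p_T=1$ satisfies (1). With probability $1-O(\varepsilon)$ no uninformed voter arrives, in which case each informed voter is pivotal. Thus $D_I\ge1-c-O(\varepsilon)>0$.

It remains to show that the empty tally in turn $t<T$ is balanced by the coordinate $\rho_t$. We may assume (1) in later turns, so following $\sigma$ after waiting is an optimal continuation.

**If all other informed voters vote in turn $t$.** Consider an $\mathtt F$ voter. Voting now gives $-c$ by symmetry. Let $V$ be her best utility from waiting. Up to errors of $O(\varepsilon^2)$, at most one uninformed voter arrives, and does so in turn $j\ge t$ with probability $mq_j$.

Suppose that she waits, and votes in turn $t+1$ unless $\mathtt A$ has more than $n$ votes. An arrival in turn $t$ gives her $1-c$ or $-1$ with equal probability. An arrival in turn $t+1$ gives $-1-c$. A later arrival, or none, gives $-c$ on average. Therefore

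$$V+c\ge m(cq_t/2-q_{t+1})-O(\varepsilon^2).\tag{2}$$

For an upper bound, take any pure plan that waits. Let $u>t$ be the turn in which it votes if the tally stays at $\langle n-1,n\rangle$. If there is no such turn, its utility is $-1+O(\varepsilon)$. Otherwise:

- an arrival in turn $t$ gives at most $-c/2$ on average;
- an arrival strictly between $t$ and $u$ gives at most $-1$;
- an arrival in turn $u$ gives $-1-c$;
- a later arrival, or none, gives $-c$ on average.

For small $\varepsilon$, it follows that

$$V+c\le m\big(cq_t/2-(1-c)q_{t+1}\big)+O(\varepsilon^2).\tag{3}$$

At $\rho_t=3/c$, the main term of (2) is $mq_{t+1}/2$. At $\rho_t=(1-c)/c$, the main term of (3) is $-m(1-c)q_{t+1}/2$. Fix $\varepsilon$ small enough. Then there is $\eta>0$ such that $-c-V\le-\eta$ at the upper end and $-c-V\ge\eta$ at the lower end, for every $t$ and all values of the other ratios.

**The actual profile.** All other informed voters vote in turn $t$ with probability $p_t^{2n-1}$, independently of the scenario. Utilities lie in $[-2,1]$. Hence the utility of every plan differs from its value above by at most $3(1-p_t^{2n-1})$. Choose $\bar p<1$ with $6(1-\bar p^{\,2n-1})<\eta$. Both endpoint signs then persist, and Proposition 3.1 applies. ∎

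### Proof of Theorem 4.5

The simplex has a finite $\delta/2$-net of distributions with full support. It therefore suffices to treat one such $\lambda$, with accuracy $\delta/2$ and a constant $C$ that may depend on $\lambda$.

Put $\Lambda_t=\lambda_1+\dots+\lambda_t$, and fix $0<g<\min_t\lambda_t/10$, to be chosen small at the end. Asymptotic notation refers to $n\to\infty$. Its constants depend only on $m,T,q,\lambda,g$, and not on $c$, the history or the coordinates of the profile. Note that the hypothesis forces $n\ge C^4$.

**Windows.** A history is *on track* after turn 1 if the two counts are different and both lie in $[(\lambda_1-2g)n,\lambda_1n]$. The side ahead at that moment is the *front-runner*. For $2\le t<T$, a history is on track after turn $t$ if it was on track before, and

- the front-runner's count lies in $[(\Lambda_t+g)n,(\Lambda_t+2g)n]$;
- the other count lies in $[(\Lambda_t-2g)n,(\Lambda_t-g)n]$.

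All other histories after turn 1 are *off track*.

**Binomial estimates.** Write $b_N(j;p)=\binom Nj p^j(1-p)^{N-j}$, with $N\le n$. We use three standard facts.

- **(B1)** As a function of $p$, $b_N(j;p)$ increases up to $j/N$ and then decreases. The method-of-types bound, with relative entropy bounded by $\chi^2$-divergence, gives
$$b_N(j;p)\ge\frac1{N+1}\exp\Big(-\frac{N(j/N-p)^2}{p(1-p)}\Big).$$
- **(B2)** If $j$ and $N-j$ are $\Omega(n)$, and $p$ is bounded away from $0$ and $1$, then changing $N$ and $j$ by $O(1)$ changes $b_N(j;p)$ by a factor $\Theta(1)$.
- **(B3)** By Hoeffding's inequality, a deviation of at least $gn/2-O(1)$ from the mean has probability $O(e^{-g^2n/2})$.

**Intervals for the intermediate turns.** Put

$$\tau_t=\exp\Big(-\frac{tg^2n}{4T}\Big).$$

Then $\tau_{t+1}=o(\tau_t)$, and the probability in (B3) is $o(\tau_t)$ for all $t\le T$.

Consider an on-track history before turn $t$, where $2\le t<T$, and one of the two sides. Let $N$ be $n$ minus its current count. Let $\alpha$ and $\beta$ be the least and greatest numbers of new votes that put it in its next window. Then $\beta-\alpha=gn+O(1)$, and both $\alpha$ and $N-\beta$ are $\Omega(n)$. By (B1) and (B3), there are unique $p^-$ and $p^+$ with

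$$\frac\alpha N<p^-<\frac{\alpha+\beta}{2N}<p^+<\frac\beta N,\qquad b_N(\alpha;p^-)=b_N(\beta;p^+)=\tau_t .$$

The lower bound in (B1) shows that $p^--\alpha/N$ and $\beta/N-p^+$ are $\Omega(1)$.

For $p\in[p^-,p^+]$, the masses at $\alpha$ and $\beta$ are at most $\tau_t$. Beyond these points, successive masses shrink by a factor $1-\Omega(1)$. Given any scenario and any behavior of one informed voter, the side's number of new votes is $\mathrm{Bin}(N+O(1),p)+O(1)$. By (B2), under any such conditioning,

$$\Pr(\text{the side misses its window in turn }t)=O(\tau_t).\tag{4}$$

**The profile.** We apply Proposition 3.1 with the following assignment.

- Turn 1 is balanced, with $p_1\in[\lambda_1-g,\lambda_1+g]$.
- On-track sets in turns $2,\dots,T-1$ are balanced, with $\sigma_I\in[p^-,p^+]$.
- On-track sets in turn $T$ prescribe voting.
- Off-track sets prescribe not voting if the tally is settled, and are free otherwise.

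This assignment respects the symmetry between types. Continuations of off-track histories are off track, so Proposition 3.2 justifies the off-track prescription. We check the other three items.

**Beliefs.** Let $\omega_0$ be the scenario in which all uninformed voters abstain. Its prior probability is $r^m$. Fix an on-track history and an active voter. Given a scenario and her own waiting, the likelihood of the history is either zero or a product of at most $2(T-1)$ binomial masses. It is positive under $\omega_0$.

Changing the scenario leaves the voting probabilities in these masses unchanged, because they depend only on the public history. It changes the numbers of trials and successes by at most $m$. By (B2), every scenario has likelihood at most a constant times that of $\omega_0$. Therefore

$$\Pr(\omega_0\mid I)=\Omega(1)\quad\text{at every on-track set }I.\tag{5}$$

**The last turn.** On track, all other active voters vote. Under $\omega_0$, the voter turns a defeat into a tie. In other scenarios her vote cannot hurt her side. By (5), $D_I\ge\Omega(1)-c>0$ when $C$ is large.

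**Intermediate turns.** For a scenario, let $O^*$ be the sign of the front-runner's margin among uninformed votes, assuming that all arrivals after turn 1 support the front-runner. If play stays on track, this assumption holds and all informed voters vote. The front-runner's final margin then has sign $O^*$. Note that $1-O^*\in[0,2]$, and that $1-O^*=1$ under $\omega_0$.

Take an active voter at an on-track set in turn $t$, where $2\le t<T$. Put $e=1$ if she supports the front-runner, and $e=-1$ otherwise. Using the same actions of the others in turn $t$, let $E_1$ and $E_0$ be the events that this turn takes play off track when she votes and when she waits, respectively.

Under either action, two exceptional events have probability $o(\tau_t)$.

- The front-runner fails to lead by at least $T$ after turn $t$. The expected counts lie within $O(1)$ of windows that are $2gn$ apart, so (B3) applies.
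- Play remains on track in turn $t$, but leaves it later. By (4), this has probability $O(\tau_{t+1})$.

Exclude these events. If play leaves the track, the tally is settled, the front-runner wins, and a voter who waited saves $c$. If play stays on track, her utility is $eO^*-c$. Thus

$$D_I=e\,\mathbb E\big[(1-O^*)(\mathbf 1_{E_1}-\mathbf 1_{E_0})\big]-c\Pr(E_0)+o(\tau_t).\tag{6}$$

Let $J$ count the new votes for her side other than her own, and let $H$ be the event that the other side hits its window. Then

$$\mathbf 1_{E_1}-\mathbf 1_{E_0}=\mathbf 1_H\big(\mathbf 1_{J=\beta}-\mathbf 1_{J=\alpha-1}\big).$$

Suppose that $\sigma_I=p^+$. By (B3), $\Pr(J=\alpha-1)=o(\tau_t)$. The term with $J=\beta$ is nonnegative in every scenario. Under $\omega_0$, we have $\Pr(J=\beta)=b_{N-1}(\beta;p^+)=\Theta(\tau_t)$, and $H$ occurs independently with probability $1-o(1)$. By (5), the expectation in (6) is at least $k\tau_t$ for a constant $k>0$.

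If $\sigma_I=p^-$, the two edges exchange roles. After decreasing $k$ if necessary, the expectation is at most $-k\tau_t$.

By (4), $\Pr(E_0)=O(\tau_t)$. Since $c\le1/C$, for large $C$ the sign of $D_I$ is $e$ at $p^+$ and $-e$ at $p^-$. The set is balanced.

**The first turn.** Here $v=\Theta(n)$. Each value of the first-turn margin has probability $O(n^{-1/2})$, also conditional on a given voter waiting.

Let $p_1=\lambda_1-g$. By Hoeffding's inequality and (4), play stays on track except after a first-turn tie or an exponentially unlikely event. Hence $\nu=O(n^{-1/2})$.

Let $Z$ be the margin of $\mathtt F$ among uninformed votes in turn 1, and let $U$ be the number of later uninformed arrivals. The pair $(Z,U)$ is independent of $W$, and $Z$ is symmetric given $U$. Put $\kappa=\mathbb E\,\mathrm{sgn}(Z+U)$. Then $\kappa>0$, since $\mathrm{sgn}(Z+U)\ge\mathrm{sgn}\,Z$, with strict inequality on the positive-probability event $\{Z=0,U=1\}$. By symmetry, $\mathbb E\,\mathrm{sgn}(Z-U)=-\kappa$.

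With probability $1-o(1)$, we have $|W|>m$ and play stays on track. In that case $O=\mathrm{sgn}(Z+U\,\mathrm{sgn}\,W)$. Applying Cauchy–Schwarz on the complementary event gives

$$\mathbb E[OW]=\kappa\,\mathbb E|W|+o(\sqrt n)=\Omega(\sqrt n).$$

By Proposition 4.1, $D\ge\Omega(n^{-1/2})-c\,O(n^{-1/2})>0$ for large $C$.

Now let $p_1=\lambda_1+g$. With probability $1-o(1)$, the tally after turn 1 is off track and settled, so $\nu\ge1/2$. As $c\ge C/\sqrt n$, we get $D\le v^{-1/2}-c/2<0$ for large $C$. Turn 1 is balanced, and Proposition 3.1 gives an equilibrium. It has $0<p_1<1$, and each informed voter votes in turn $T$ with positive probability.

**The timing distribution.** In this equilibrium $D=0$ in turn 1, so

$$\nu\le\frac1{c\sqrt v}=O(1/C).$$

A waiting voter never votes if the tally after turn 1 is off track and settled. An unsettled tally has probability $O(n^{-1/2})$. Together with (4), this shows that a given voter is ever active off track with probability at most $O(1/C)+o(1)$.

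In turn 1 and on track, her probability of voting in turn $t$ tends to $\lambda_t/(1-\Lambda_{t-1})$ as $g\to0$, uniformly over histories and large $n$, where $\Lambda_0=0$. A voter who used exactly these probabilities would have timing distribution $\lambda$. Couple the two voters by one uniform draw per turn. Choose $g$ so that their probabilities differ by at most $\delta/(4T)$ in each turn. Then choose $C$ so that the off-track probability is at most $\delta/4$. Their voting times differ with probability at most $\delta/2$. ∎

### Proof of Theorem 4.6

**Part (a).** Put $\mu=mq_1$ and $M=2/(\pi c^2)$. The hypothesis allows us to choose $0<p^-<p^+\le1/2$ such that the corresponding variances $v^\pm=2np^\pm(1-p^\pm)$ satisfy

$$v^-+\mu=\frac M{1+\delta/2},\qquad v^++\mu=\frac M{1-\delta}.$$

Both variances are at least $\delta M/6$.

We apply Proposition 3.1 with $p_1\in[p^-,p^+]$. At settled tallies we prescribe not voting, as Proposition 3.2 permits. If the tally contains $2n+m-1$ votes and an active voter's side is tied or behind by one, we prescribe that she waits until turn $T$ and then votes. Nobody else can move, so $D_I=0$ before turn $T$ and $D_I=1-c$ in turn $T$. All other sets after turn 1 are free.

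To show that turn 1 is balanced, take any sequence of instances and profiles with $cT\to0$ and $p_1\in\{p^-,p^+\}$. Then $v\to\infty$, $T=o(\sqrt v)$ and $\mu/v\le6/\delta$. Pass to a subsequence on which $\mu/v\to a^2$.

The first-turn uninformed margin $Z$ has variance $\mu$ and is independent of $W$. By the central limit theorem for bounded summands (and Chebyshev's inequality for $Z$ if $a=0$),

$$(W,Z)/\sqrt v\ \Rightarrow\ (G_1,aG_2),$$

where $G_1,G_2$ are independent standard normals. Thus $\Pr(|W+Z|<T)\to0$. The same holds conditional on a voter waiting, because $p_1\le1/2$. Therefore $\nu\to1$, and $O=\mathrm{sgn}(W+Z)$ with probability tending to one. Since $W/\sqrt v$ is uniformly integrable,

$$\frac{\mathbb E[OW]}{\sqrt v}\to\mathbb E\big[G_1\,\mathrm{sgn}(G_1+aG_2)\big]=\sqrt{\frac2{\pi(1+a^2)}}.$$

Proposition 4.1 now gives

$$\frac Dc=\sqrt{\frac M{v+\mu}}-1+o(1).$$

The main term is $\sqrt{1+\delta/2}-1>0$ at $p^-$, and $\sqrt{1-\delta}-1<0$ at $p^+$. As the sequence was arbitrary, both signs hold whenever $cT\le\gamma$, for some $\gamma=\gamma(\delta)$.

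We obtain an equilibrium with $0<p_1<1$. With positive probability, everyone except a given $\mathtt F$ voter votes in turn 1, and $Z\in\{0,1\}$. She then votes in turn $T$.

**Part (b).** Fix an $\mathtt F$ voter $i$, and let the others follow the equilibrium. For a random variable $X$, let $\Delta X$ be its expectation when $i$ votes in turn 1, minus its expectation when she never votes. Since $p_1>0$, we have $c\le\Delta O$.

Let $J$ count the uninformed voters who either vote $\mathtt F$ in turn 1 or abstain. Then $J\sim\mathrm{Bin}(m,w)$, where $w=q_1/2+r$. Given this set of voters, each of them independently votes $\mathtt F$ with probability $\theta=q_1/(2w)$.

Let $i$ behave in the same way: she votes in turn 1 with probability $\theta$, and otherwise never votes. Let $S$ be the number of votes cast by these $J+1$ voters. Tallies are anonymous, so their choices affect the play of the others only through $S$.

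Suppose that $X$ is bounded and also depends on those choices only through $S$. Condition on the set of $J$ voters and on all other randomness. By exchangeability, the conditional covariance of $X$ and $S$ is $(J+1)\theta(1-\theta)$ times the conditional effect of $i$'s vote. Consequently,

$$\Delta X=\mathbb E\Big[X\,\frac{S-(J+1)\theta}{(J+1)\theta(1-\theta)}\Big].$$

Cauchy–Schwarz and the bound $\mathbb E[1/(J+1)]\le1/(mw)$ give

$$(\Delta X)^2\le\frac{\mathbb E[X^2]}{mw\,\theta(1-\theta)}=\frac{\mathbb E[X^2]}m\Big(\frac2{q_1}+\frac1r\Big).\tag{7}$$

Taking $X=O$ proves (b).

**Part (c).** Fix also an $\mathtt A$ voter $j$. Let $O'$ be the sign of the final margin after deleting $j$'s turn-2 vote, if she casts one. Then $|O-O'|\le1$, and $O\ne O'$ only if the actual final margin is $-1$ or $0$.

Let $k\sim\mathrm{Bin}(m,q_1)$ be the number of uninformed arrivals in turn 1. Condition on all first-turn events and all informed actions. The other $m-k$ uninformed voters contribute independent steps with a common nondegenerate law. That law is one of three fixed laws, according to whether $\mathtt F$ leads, $\mathtt A$ leads, or the tally is tied. Since $m-k\to\infty$ in probability, the central limit theorem gives $\Pr(O\ne O')\to0$, uniformly over $n$ and all strategies. By (7),

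$$\Delta(O-O')=o(m^{-1/2}).$$

As $T=2$, deleting $j$'s late vote changes no other action. So $O'$ is the outcome when $j$ votes early with probability $p_1$, and otherwise never votes. For $a,b\in\{0,1\}$, let $u_{ab}$ be the expected outcome when $i$ and $j$ cast $a$ and $b$ early votes, respectively, and neither votes late. Symmetry gives $u_{00}=u_{11}=0$ and $u_{10}=-u_{01}$. Hence

$$\Delta O'=p_1(u_{11}-u_{01})+(1-p_1)(u_{10}-u_{00})=\tfrac12(u_{10}-u_{01}).$$

Given $k$, the experiments defining $u_{10}$ and $u_{01}$ both have $k+1$ early votes from $i$, $j$ and the uninformed voters. They differ only in that $Y+1$ of these votes, rather than $Y$, support $\mathtt F$, where $Y\sim\mathrm{Bin}(k,1/2)$. By unimodality, the total variation distance between $Y+1$ and $Y$ is the largest mass of $Y$. Stirling's formula and Hoeffding's inequality for $k$ give

$$\Delta O'\le\mathbb E\Big[2^{-k}\binom k{\lfloor k/2\rfloor}\Big]=(1+o(1))\sqrt{\frac2{\pi mq_1}}.$$

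Combining the two estimates with $c\le\Delta O$ proves (c). ∎

### Proof of Corollary 4.7

The upper bounds are parts (b) and (c) of Theorem 4.6. For the lower bound, choose $c$ with $2/(\pi c^2)=(1+\delta)mq_1$. Since $n/m$ is bounded away from zero, part (a) applies for every sufficiently small fixed $\delta$ and all large $m$. Letting $\delta\to0$ gives $c^*\ge(1-o(1))\sqrt{2/(\pi mq_1)}$. ∎
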